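# On the Work Required to Solve Bellman's Replacement Process

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We shall obtain lower bounds for the work needed to find the steady state of the recurrence

$$f_N(\mathbf n)=\sum_{i=1}^k q_i(n_i)+\sum_F \Pr(F\mid\mathbf n)\operatorname*{Min}_{S\supseteq F}\,\bigl[c(S)+f_{N-1}(\mathbf n^S)\bigr],\qquad f_0=0. \tag{1}$$

This is a fully observed form of the machine with $k$ sources of failure described by Bellman in [1, §7]. The state $\mathbf n=(n_1,\dots,n_k)$ lists the ages of the sources. At each stage source $i$ causes a defect, at unit cost, with probability $q_i(n_i)$. It breaks down with probability $p_i(n_i)$, independently of the other sources.

After seeing the set $F$ of broken sources, we renew any set $S\supseteq F$. The new state $\mathbf n^S$ has $0$ in the places of $S$ and $n_i+1$ elsewhere. If $S$ is not empty the machine makes a *stop*, at cost $c(S)=C+\sum_{i\in S}c_i$; otherwise $c(S)=0$. The sources are thus linked only by the set-up cost $C$.

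Bellman treats such a machine by enumerating its $M$ states, and proves under a positivity hypothesis that $f_N\sim Nr$. Since the data consist only of $2k$ tables and $k+1$ costs, one may hope to find $r$, or an optimal decision, without enumeration, particularly when each source worsens with age.

We show that this is impossible. For each sufficiently large fixed $k$, and even when all $p_i$ and $q_i$ are non-decreasing, a deterministic method needs time at least a fixed power of $M$. No unproved hypothesis is involved. If the strong exponential time hypothesis is granted, then iteration of (1) has the best exponent for approximating $r$ to within $M^{-O(1/k)}$, apart from a term $O(1/k)$.

The closest earlier result known to us is that of Almgren *et al.* [2], who prove NP-hardness for a deterministic, finite-horizon replacement problem with time-dependent costs. Periodic joint replenishment is NP-hard [3], and pinwheel scheduling is PSPACE-complete [4]. These results give no unconditional time bounds. Papadimitriou and Tsitsiklis [5] obtain such a bound for queueing networks, whose routing can be made to carry a computation. In (1) there is no routing, each source remembers only its age, and $r$ is independent of the initial state. The main task is to make a computation arise from monotone wear alone.

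**2. Statement of Results.** Source $i$ has a greatest life $m_i$, with $p_i(m_i-1)=1$. Thus $0\le n_i<m_i$ and $M=m_1m_2\cdots m_k$. All data are non-negative rationals. Let $L$ be the number of binary digits needed to write them out, with the tables given in full, and put $B=C+\sum c_i$.

The machine is *monotone* if all $p_i$ and $q_i$ are non-decreasing. We show in §3 that there is then a number $r$ with

$$|f_N(\mathbf n)-Nr|\le B+k. \tag{1}$$

Running times refer to deterministic multitape Turing machines. There are absolute constants $c>0$, $\gamma$ and $k_0>\gamma/c$ for which the following theorems hold. In them $\mathcal C_k$ denotes the class of monotone machines with $k$ sources, $B\le2$ and $L\le M^{\gamma/k}$. The last condition ensures that the bounds do not come from reading the data.

**Theorem 1.** *Let $k\ge k_0$ be fixed. No algorithm performs either of the following tasks on $\mathcal C_k$ in time $O(M^c)$.*

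a. *Given the machine, find $r$ to within $M^{-4}$.*

b. *Given the machine, $\mathbf n$ and $F$, choose $S$, in such a way that for each machine the choices form a stationary policy of average cost $r$.*

Both tasks can be performed by linear programming in time polynomial in $M$; see [6, Ch. 9]. Only the value of $c$ can therefore be improved.

The *strong exponential time hypothesis* [7] states that there is no $\delta>0$ such that, for every fixed clause length, satisfiability of formulas in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 2.** *Let $k\ge k_0$ be fixed. On $\mathcal C_k$, the recurrence (1.1) gives $r$ to within $M^{-\gamma/k}$ in $O(M^{1+\gamma/k})$ arithmetic operations. Under the strong exponential time hypothesis, no algorithm attains this accuracy in time $O(M^{1-\gamma/k})$.*

In the machines used for both lower bounds, only two sources can break down before the end of their greatest lives.

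**3. Preliminaries on Machines and Programs.** We first prove (2.1). Two copies of a monotone machine, one younger in every source, can be coupled so that each breakdown of the younger is a breakdown of the older. The younger can then copy the renewals of the older at no greater cost. Also, any machine can be entirely renewed in one stage. Hence

$$f_N(\mathbf 0)\le f_N(\mathbf n)\le f_N(\mathbf 0)+B+k.$$

It follows that $f_N(\mathbf 0)$ is superadditive and $f_N(\mathbf 0)+B+k$ is subadditive. Thus $Nr-B-k\le f_N(\mathbf 0)\le Nr$ for some $r$, which gives (2.1).

A *program* has $g\ge2$ registers with values in $\{0,\dots,w-1\}$, where $w\ge2$, and a list of $\ell$ instructions of four kinds.

- *Choose $i$*: give register $i$ any value.
- *Forbid $(i,y;j,y')$*, where $i\ne j$: registers $i$ and $j$ must not now hold $y$ and $y'$ respectively.
- *Charge $(i,y)$*: pay $1$ if register $i$ holds $y$.
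- *Toss*: observe a fair bit $\xi$, and put either $0$ or $\xi$ in register $1$.

A toss may occur only as the first instruction. A *pass* is an execution of the list which respects every prohibition. For register contents $s$ and a function $h$, let $\Phi(s,\xi)$ be the minimum, over passes from $s$, of the total charge plus $h$ of the final contents.

We say that the program has *value* $v$ and *period* $T$ if any $T$ successive passes from the zero contents end at the zero contents, and there is an $h$ with

$$0\le h\le2,\qquad v+h(s)=\tfrac12\bigl[\Phi(s,0)+\Phi(s,1)\bigr]\quad\text{for all } s. \tag{1}$$

**Lemma 1.** *From such a program one can compute integers $P,G,\Gamma\le(gw\ell)^{O(1)}$ and, for any rational $\epsilon$ with $0<\epsilon\le1/(4G)$, a number $\lambda$ and a monotone machine with $g+3$ sources, such that $B\le2$,*

$$w^g\le M\le168P\,\bigl(O(g^2)w\bigr)^g,$$

*and*

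$$r=\lambda+\frac\epsilon P(\Gamma+v+\vartheta),\qquad 0\le\vartheta\le4\epsilon TP^2G^2. \tag{2}$$

*The computation takes time polynomial in $g$, $w$, $\ell$ and the length of $\epsilon$. All implied constants are absolute.*

The proof occupies §§4–6. We first express the program as a timetable of permitted stops, and then enforce the timetable by an increasing probability of breakdown.

**4. Construction of the Timetable.** Choose distinct primes $b_1,\dots,b_g$, greater than $g+3$ and of size $O(g^2)$, and put

$$a_i=(2w+3)b_i,\quad a=\operatorname{Max}a_i,\quad Q=8g^2wa^2,\quad J=(\ell+2)Q,\quad P=14J.$$

Each $a_i$ is odd. We need one arithmetical fact.

(A) *For each $j\ne i$, let $Z_j$ be a set of integers of diameter at most $2w$. For any integer $u$, one of the numbers $u+2a_it$, $0\le t<g$, is at distance at least $2$ from all the sets $Z_j+a_j\mathbb Z$.*

Indeed, suppose two of these numbers are within $1$ of the same set. Then $2a_i(t-t')$ is within $2w+2$ of a multiple of $a_j$. Both are multiples of $2w+3$, so $b_j$ divides $2b_i(t-t')$, which is impossible. Each of the $g-1$ sets therefore excludes at most one $t$.

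*Schedules.* The time $2+14j+e$ is called *position $e$ of block $j$*. A *timetable* assigns to each block $j=0,\dots,J-2$ a non-empty set of permitted positions among $2,3,4,7$, each with a toll of $0$ or $1$. A set of stops in $[0,P]$ *obeys* the timetable if it consists of

- the times $0$ and $P$;
- the times $2+14j$, $0\le j<J$;
- exactly one permitted position in each block $j\le J-2$.

Unless we say otherwise, a block permits only position $7$, and tolls are $0$.

Register $i$ will be represented by a source called *carrier $i$*. An *interval* of a source is the time between two successive renewals. A *schedule* consists of stops obeying the timetable and of renewal times for the carriers, those in $[0,P]$ being stops. Every interval of carrier $i$ which meets $[0,P]$ must have length $7a_i+\delta$, where

$$-4\le\delta\le0\quad(i>1),\qquad -4\le\delta\le4\quad(i=1).$$

Ages are always measured after renewals. A schedule is *rash* if carrier $1$ has age $7a_1+2$ at one of the times $0,14,\dots,P-14$. The carriers *display* the contents $(y_1,\dots,y_g)$ when their ages are $7(a_i-y_i)-9$.

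The life of carrier $1$ will be $7a_1+3$ plus a fair bit. If there is a toss, $\xi$ will be the bit belonging to a renewal at a fixed time $t_*>0$.

**Lemma 2.** *There is a timetable, computable in polynomial time, with the following properties.*

a. *In every schedule the carriers display some contents at time $P$.*

b. *If a schedule is not rash and displays $s$ at time $0$, then the contents displayed at time $P$ result from a pass from $s$, whose charge is at most the tolls paid.*

c. *Every rule for making a pass can be carried out by a schedule whose tolls equal the charge, without advance knowledge of the lives of carrier $1$.*

*Proof.* Give positions $0,2,3$ of block $j$ the *index* $2j$, and positions $4,7$ the index $2j+1$. A stop of index $u$ occurs at time $2+7u+o$, where $o\in\{0,2,3\}$ for even $u$ and $o\in\{-3,0\}$ for odd $u$. For successive renewals of carrier $i$,

$$7(u'-u-a_i)=\delta+o-o'. \tag{1}$$

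The right side has absolute value at most $10$. If it is not zero, then $u'-u=a_i\pm1$ is even, so $|o-o'|\le3$ and $\delta=\pm4$. Hence $u'=u+a_i$, except for the following moves between positions:

$$\begin{aligned}&0\to3\ \text{ or }\ 4\to7,&&\delta=-4,&&u'=u+a_i-1;\\&7\to4\ \text{ or }\ 3\to0,&&\delta=4,&&u'=u+a_i+1.\end{aligned} \tag{2}$$

The second line concerns carrier $1$ only, and its move $3\to0$ makes the schedule rash.

Call $u$ modulo $a_i$ the *phase* of the carrier. A carrier displaying $y$ at time $0$ has phase $y+1$, with $o=0$, and its next renewal is at time $5$ or later.

*Devices.* A device at index $x$ alters the block containing that index, as follows.

| Device | Parity of $x$ | Permitted positions | Effect on a carrier of phase $x$ |
|---|---|---|---|
| bar | odd | $2$ | it cannot pass |
| shift | odd | $3$ | phase becomes $x-1$ |
| fork | odd | $3,7$ | phase becomes $x-1$ or $x$, according to the stop |
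| toll | odd | $2,7$, with toll $1$ at $7$ | phase is kept and the toll is paid |
| coin | even | $3,4$ | for carrier $1$: phase is kept, or may become $x+1$ if $\xi=1$ |

Devices will be at least $3a$ indices from each other and from the ends.

To verify the table, note that for odd $x$ the carrier comes from position $0$, and must be renewed at position $3$ or $7$ of the altered block. For the coin it comes from position $7$, at a time which we take as $t_*$. It reaches position $3$ at age $7a_1+3$, and can reach position $4$ exactly when $\xi=1$. From position $4$ it may keep phase $x+1$, or return to $x$ by the move $4\to7$. By (2), if the schedule is not rash, an odd device affects no phase but $x$, and a coin none but $x$ and $x+1$.

We lay down devices from left to right, keeping a list of the possible phases of each carrier. To *apply* a device to phase $z$ of carrier $i$, place it at an index $x\equiv z\pmod{a_i}$ of the proper parity, at distance at least $2$ from the possible phases of all other carriers. Those phases will always form sets of diameter at most $2w$. By (A), we can take $x$ between $3a$ and $4ga$ beyond the preceding device. The other carriers are then unaffected.

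*Arrangements.* Between instructions, the values of a register are represented by phases $z_0<\dots<z_{w-1}$ with $z_{w-1}-z_0\le2w$. Initially $z_y=y+1$.

Any such arrangement can be changed to any other, $z'_y$. Subtract a multiple of $a_i$ from the latter so that $0\le z_y-z'_y\le2a$. In each of $2a$ rounds, go through the values in increasing order, applying a shift to each one which has not reached its target. After $t$ rounds the phases are $\operatorname{Max}(z_y-t,z'_y)$, so no two values merge. Rearranging all the carriers, one after another, uses at most $Q$ indices.

*Instructions.* For a charge, apply a toll to the phase concerned.

For a choice or a toss, first apply shifts to $z_{w-1},z_{w-1}-1,\dots,z_0+1$, which brings every value to $z=z_0$. For a choice, then apply forks to $z,z-1,\dots,z-w+2$, and represent $y$ by $z-w+1+y$. For a toss, apply the coin to $z$, and represent $y$ by $z+y$.

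To forbid $(i,y;j,y')$, let $x$ be the first odd index at least $Q+3a$ beyond the last device. Rearrange so that the value $t$ has phase

- $x+2(t-y)$ in carrier $i$;
- $x+2(t-y')$ in carrier $j$;
- $x+2+t$ in every other carrier.

Put a fork at $x$. Then apply a bar to phase $x$ of carrier $i$, and a bar to phase $x-1$ of carrier $j$. If register $i$ holds $y$, the stop at the fork must be at position $3$. If register $j$ holds $y'$, it must be at position $7$. Exactly the forbidden pair is excluded. Afterwards the value $y$ of register $i$ has phase $x-1$.

Each instruction uses fewer than $2Q$ indices. After the last, rearrange every carrier to $z_y=2J+y+1$. A carrier of this phase displays $y$ at time $P$.

*Elimination of other phases.* After a further $3a$ indices, take $(g+1)a$ consecutive blocks. Let such a block permit only position $7$ if its odd index is congruent to some $2J+y+1$, $0\le y<w$, modulo some $a_j$. Otherwise let it permit only position $2$. Our choice of $J$ leaves more than $3a$ indices after this stretch.

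Carriers with the intended phases pass freely. Conversely, no move (2) occurs inside the stretch, so carrier $i$ is renewed at $g$ odd indices $u+2a_it$ within it. By (A), one of these was opened for no other carrier. Hence carrier $i$ has an intended phase.

This proves (a) and (b). For (c), make the moves described. Use position $0$ whenever $u+a_i$ is even, except for the moves at the coin, and use a toll-free position in any block where no carrier needs a particular one. At the coin, stop at position $3$ if carrier $1$ breaks down there, and otherwise at position $4$. The only other time it can attain age $7a_1+3$ is the following renewal, which is planned in any case. All choices come after the coin. ∎

**5. Construction of the Machine.** Put

$$\begin{gathered}D=\ell+3,\qquad\kappa=6D,\qquad\Gamma=\kappa\bigl[2JP^2+14(J-1)^2+11J-4\bigr],\\ K=4(\Gamma+\kappa),\qquad k=g+3,\qquad G=2kKP.\end{gathered}$$

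For $0\le t<P$, let $\omega(t)$ be $0$ at $t=0$ and at the times $2+14j$. Let it be the toll at each permitted position, and $\kappa$ at all other times. Since $0\le\omega\le\kappa$, the function

$$\pi(t)=\kappa P^2+\kappa t+\omega(t) \tag{1}$$

is non-decreasing, whatever the timetable.

To the carriers we add three sources, called the *clock*, the *ruler* and the *pacer*.

| Source | $m_i$ | $\alpha_i$ | $p_i(n)$ for $n<m_i-1$ |
|---|---|---|---|
| carrier $1$ | $7a_1+4$ | $7a_1-4$ | $\frac12$ at $n=7a_1+2$, otherwise $0$ |
| carrier $i>1$ | $7a_i$ | $7a_i-4$ | $0$ |
| clock | $P$ | $P$ | $2\epsilon\pi(n)$ |
| ruler | $14$ | $14$ | $0$ |
| pacer | $12$ | $2$ | $0$ |

For every source but the pacer, let $c_i=\epsilon K\alpha_i$ and $q_i(n)=\epsilon K\,\mathbf 1[n\ge\alpha_i]$. For the pacer, let $c_i=0$ and

$$q_i(n)=(\tfrac12+\epsilon K)\,\mathbf 1[n\ge2]+\epsilon\kappa\,\mathbf 1[n\ge7].$$

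Finally let $C=1+\epsilon(2K+7\kappa)$ and $\lambda=\frac12+\epsilon(kK+\kappa)$. For $\epsilon\le1/(4G)$ this is a monotone machine with $B\le2$, and $M$ is as stated in Lemma 1.

An interval of length $t$, for a source other than the pacer, has renewal and defect costs

$$\epsilon Kt+\epsilon K(\alpha_i-t)^+.$$

Call the time between successive stops a *gap*. For a gap of length $t$, the set-up cost and the defects of the pacer amount to at least

$$(\tfrac12+\epsilon K+\epsilon\kappa)t+\tfrac12(2-t)^++\epsilon K(2-t)^++\epsilon\kappa(7-t)^+, \tag{2}$$

with equality if the pacer is renewed at every stop.

The second term of (2) is the essential one. If we stop when the clock has age $n$, then with probability at least $2\epsilon\pi(n)$ the clock forces another stop at once, and this term contributes $\frac12$. In expectation, therefore, the stop carries a price of at least $\epsilon\pi(n)$.

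Accordingly, define the *reduced cost* as the sum of

- $\pi(n)$ for each stop at clock age $n$;
- $\kappa(7-t)^++K(2-t)^+$ for each gap of length $t$;
- $K(\alpha_i-t)^+$ for each interval of length $t$ of a source other than the pacer.

It increases by at most $G$ in a stage. For every policy, starting from $\mathbf 0$ and counting over $N$ stages,

$$E(\text{cost})\ge N\lambda+\epsilon E(\text{reduced cost})-O(1), \tag{3}$$

where $O(1)$ depends only on the machine. Equality holds, up to $O(1)$, if the policy renews the pacer at every stop, never stops at clock age $P-1$, and makes consecutive stops only when the clock breaks down.

A *cycle* is an interval of the clock. Call a gap or an interval *short* if its term in $K$ is positive. A cycle is *spoiled* if it meets a short gap or interval, endpoints included. It is *regular* if it is not spoiled and its stops obey the timetable, with time measured from the start of the cycle. A regular cycle is a schedule in the sense of §4. At its end the clock, the ruler and the pacer have ages $0,12,0$.

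**Lemma 3.** *The reduced cost of a regular cycle is $\Gamma$ plus its tolls. That of any other unspoiled cycle is at least $\Gamma+\kappa$.*

*Proof.* We assign to the cycle the stops in $[0,P)$. The ruler is renewed at times $\varphi+14j$. All gaps lie between $2$ and $12$, so $\varphi\in\{0,2,3,\dots,12\}$, and there is a further stop between any two renewals of the ruler. There are thus at least $2J$ stops. If there are more, the first term of (1) already gives a cost of at least $\Gamma+\kappa$.

Suppose there are exactly $2J$. Let $\Sigma$ be the sum of their times and of $(7-t)^+$ over the gaps. The reduced cost is $2J\kappa P^2+\kappa\Sigma+\sum\omega$. Write the further stops as $\varphi+14j+e_j$, and note that $e+|e-7|=7+2(e-7)^+$. For $\varphi\ge2$ we find

$$\Sigma=(2J-1)\varphi+|\varphi-7|+14(J-1)^2+7(J-1)+2\sum_{j=0}^{J-2}(e_j-7)^+.$$

For $\varphi=0$ we find $\Sigma\ge14(J-1)^2+21J-14$.

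The integer $\Sigma$ therefore has minimum $14(J-1)^2+11J-4$, attained exactly when $\varphi=2$ and all $e_j\le7$. In that case $\sum\omega$ is the sum of the tolls if all positions are permitted, and is at least $\kappa$ otherwise. ∎

**6. Proof of Lemma 1.** Call a state *standard* if the clock, the ruler and the pacer have ages $0,12,0$ and the carriers display some contents. Let $\mathbf n^*$ be the standard state with zero contents.

*The lower bound.* Take any policy, starting from $\mathbf 0$. Let $X_j$ be the tolls of the $j$th cycle if it is regular, and $\kappa$ otherwise.

A short gap or interval meets at most three cycles of length $P$, and a shorter cycle is itself a short interval. Since $K=4(\Gamma+\kappa)$, the terms in $K$ supply $\Gamma+\kappa$ for every spoiled cycle. By Lemma 3, the reduced cost of the first $(N+1)P$ stages is at least $\sum_{j\le N}(\Gamma+X_j)$.

Define a rash cycle by the condition in §4. At the first time that this condition is met, carrier $1$ has probability $\frac12$ of forcing a stop at a time congruent to $1$ modulo $14$. Such a stop makes the cycle irregular. Thus, for each cycle,

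$$\Pr(\text{rash or irregular})\le3\Pr(\text{irregular}).$$

Let $X'_j$ be the tolls if the cycle is regular and not rash, and $\kappa/3=2D$ otherwise. Then $EX_j\ge EX'_j$.

Attach an independent fair bit to every time, to fix the life of carrier $1$ should it be renewed then. Let $\xi_j$ be the bit at time $t_*$ after the start of cycle $j$. It is independent of the state at that start.

If this state is standard with contents $s$, put $H_j=h(s)$ and $\Psi_j=\Phi(s,\xi_j)$. Otherwise put $H_j=-D$ and $\Psi_j=v-D$. By (3.1) we have $E\Psi_j=v+EH_j$, and both $v$ and $\Psi_j$ are at most $D-1$. Set

$$\Delta_j=X'_j+H_{j+1}-\Psi_j.$$

Call a cycle *clean* if it starts in a standard state, is regular, and is not rash. There are three cases.

1. If the cycle is clean, Lemma 2b gives $\Delta_j\ge0$.
2. If it is irregular or rash, then $\Delta_j\ge2D-D-(D-1)=1$.
3. If it is regular and not rash, but its start is not standard, Lemma 2a gives $H_{j+1}\ge0$. Hence $\Delta_j\ge D-v\ge1$.

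Summing and using (5.3), we see that the expected cost of $(N+1)P$ stages is at least

$$NP\lambda+\epsilon N(\Gamma+v)+\epsilon\sum_{j\le N}E\Delta_j-O(1). \tag{1}$$

This proves $\vartheta\ge0$ in (3.2).

*The upper bound.* From $\mathbf n^*$, use Lemma 2c to carry out $T$ passes, each attaining the minimum in $\Phi$. Renew the ruler at the times $2+14j$ of each cycle and the pacer at every stop. Call this a *run*. If the clock does not break down early, the run ends at $\mathbf n^*$ and we begin another. The early breakdowns are independent of the bits, so by (3.1) a completed run has expected reduced cost $T(\Gamma+v)$.

At the outset, and after any early breakdown of the clock, we restore $\mathbf n^*$ as follows. Renew everything and call the time $0$. Stop at times $2,4,\dots,P$, and renew source $i$ at those which do not exceed $P-n_i^*$. Every $n_i^*$ is even, so this leads to $\mathbf n^*$. If the clock breaks down meanwhile, begin the restoration again.

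This policy gives equality in (5.3). In $N$ stages there are at most $N/(TP)$ completed runs, and at most $2\epsilon GN$ early breakdowns of the clock on average. Each such breakdown accounts for at most $2TP$ stages outside completed runs. The expected reduced cost is therefore at most

$$N(\Gamma+v)/P+4\epsilon TPG^2N+O(1).$$

This completes the proof. ∎

We note a consequence of (1). Any policy of average cost $r$ satisfies

$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}E\Delta_j\le4\epsilon TP^2G^2. \tag{2}$$

**7. Proof of Theorem 1.** The device of combining a game with the time hierarchy theorem to bound the exponent at fixed dimension is taken from Adachi, Iwata and Kasai [8]. Because of the error $\vartheta$, we need a game against chance with well separated values. This is supplied by a theorem of Goldwasser, Kalai and Rothblum [9]:

*Every language in $\mathrm P$ has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time.*

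The verifier is a Turing machine which reads, once each, fair bits and bits supplied by a prover who has seen the earlier fair bits. The greatest probability of acceptance is at least $\frac23$ on the language and at most $\frac13$ off it.

*The language.* Fix a universal machine with quadratic slow-down. Let $U$ consist of the pairs $(z,1^t)$ such that it accepts $z$ within $t$ steps. Both $U$ and its complement are in $\mathrm P$.

Let $d$ be the least power of $2$ with $d\ge|z|$, and put $U_j=\{z:(z,1^{d^j})\in U\}$. Every language decidable in time $|z|^{j/3}$ reduces to $U_j$, for long inputs, by prefixing a fixed string. By the hierarchy theorem [10], $U_j$ cannot be decided in time $O(|z|^{j/7})$ when $j$ is large.

*The program.* Let $V$ be a verifier for $U$, run on $(z,1^{d^j})$, where $j\le\sqrt{|z|}$ and $z$ is long. Its configuration occupies $O(j)$ digits to base $d$. So does a step counter $\tau$ modulo $T$, where $T=d^{O(j)}$ is a power of $d$ exceeding its running time. Keep each digit in a register, with the initial configuration coded by zeros. Take $w=d^3$, and read these registers modulo $d$.

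A pass does the following.

1. Toss, and charge $1$ if register $1$ holds $0$.
2. Choose the prover's bit.
3. If $\tau<T-1$, increase $\tau$ and make one step of $V$, using register $1$ as the fair bit. Halted or meaningless configurations are left unchanged.
4. If instead $\tau=T-1$, charge $1$ unless $V$ has accepted, and clear the configuration and the counter.
5. Clear all other registers.

Steps 3 and 4 consist of scanning digits, propagating carries, looking up a symbol of $z$, and setting a flag to be charged. They need $j^{O(1)}$ assignments, each giving one digit a tabulated function of three digits.

To perform an assignment, choose an auxiliary register, read it as a triple of digits, and forbid every disagreement with the three arguments. Then choose the target, and forbid every disagreement with the function of that triple. To clear a register, choose it and forbid each non-zero value in combination with every value of another register.

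The program thus has at most $\beta j$ registers, with $\beta$ absolute, and length $w^{O(1)}$.

Let $\rho(s)$ be the least probability of incurring the next charge in step 4, starting from $s$, when register $1$ always receives $\xi$. Put $\rho=\rho(0)$ and $h(s)=\rho(s)+\tau\rho/T$. Replacing $\xi=1$ by $0$ costs $1$ and gains at most $1$, so it is never advantageous. Hence (3.1) holds with

$$v=\tfrac12+\rho/T. \tag{1}$$

*Proof of* (a). Given a large $k$, take $j=\lfloor(k-3)/\beta\rfloor$, and add idle registers to make $g=k-3$. Apply Lemma 1 with $\epsilon=1/(40T^2P^2G^2)$, so that $\vartheta\le1/(10T)$.

We have $\rho\le\frac13$ if $z\in U_j$, and $\rho\ge\frac23$ otherwise. The corresponding ranges of $r$ are known, and are separated by at least $\epsilon/(5PT)$.

For long $z$, the numbers $P$, $G$, $L$ and the time of construction are $w^{O(1)}$, with an absolute exponent. Moreover

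$$T\le w^{k-3}\le M\le|z|^{7k}.$$

For suitable $\gamma$ and $k_0$, the machine therefore lies in $\mathcal C_k$ and the separation exceeds $4M^{-4}$. An algorithm for (a) would decide $U_j$ in time $|z|^{7ck+O(1)}$. With $c=1/(100\beta)$ and $k_0$ large, this is impossible.

*Proof of* (b). Alter $V$ so that its first step records a claim by the prover as to whether $z\in U_j$. It then runs the verifier for $U$ or for its complement, according to the claim. A false claim leads to contents with $\rho(s)\ge\frac23$, and a true one to contents with $\rho(s)\le\frac13$. Take

$$\epsilon=4^{-P}/(100T^2P^2G^2).$$

We still have $L=w^{O(1)}$.

Use the supposed algorithm to follow the machine for $P$ stages from $\mathbf n^*$, letting no source break down before its greatest life. This history has probability at least $4^{-P}$. We assert that it ends in a standard state recording the true claim.

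Suppose not. A cycle which starts at $\mathbf n^*$ and follows this history either is not clean or records the false claim. In both cases $\Delta\ge\frac13$. Since also $\Delta\ge1$ for every cycle which is not clean, we have for the $i$th cycle

$$E\Delta_i\ge\tfrac16\,4^{-P}\bigl[\Pr(\text{it starts at }\mathbf n^*)+\Pr(\text{it is not clean})\bigr].$$

Among any $T+1$ successive cycles, either one is not clean or, because of the counter, one starts at $\mathbf n^*$. The left side of (6.2) is thus at least $4^{-P}/(12T)$. Its right side is $4^{-P}/(25T)$, a contradiction.

Hence $P$ calls of the algorithm decide $U_j$, and we conclude as in (a). ∎

**8. Proof of Theorem 2.** By (2.1), the quotient $f_N(\mathbf 0)/N$ has the required accuracy once $N\ge(k+2)M^{\gamma/k}$. Each step of (1.1) takes $O(4^kM)$ arithmetic operations. This proves the first assertion.

For the second we divide the variables of a formula into groups, as in [11]. Let the formula have $\nu$ variables and clauses of bounded length. Put $g=k-3$ and $w=2^{\lceil\nu/(g-1)\rceil}$, so that each of the first $g-1$ registers can hold an assignment to one group.

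The program first chooses these registers. For each clause it then chooses register $g$. It forbids a value $i\in\{1,\dots,g-1\}$ there in combination with any assignment to group $i$ which does not satisfy the clause, and it charges $1$ for every other value. Finally it clears all registers.

This program has period $1$ and, for large $\nu$, length at most $w^3$. With $h=0$, its value is the least number of unsatisfied clauses.

Apply Lemma 1 with $\epsilon=1/(40P^2G^2)$. The ranges of $r$ for satisfiable and unsatisfiable formulas are separated by at least $9\epsilon/(10P)$. There is an absolute $\gamma_1$ such that, for large $\nu$, the numbers $L$, $10P/\epsilon$ and the time of construction are at most $w^{\gamma_1}$, and

$$w^{k/2}\le M\le w^{k+\gamma_1}.$$

Take $\gamma\ge2\gamma_1+5$. Then the machine lies in $\mathcal C_k$, and accuracy $M^{-\gamma/k}$ decides satisfiability. The supposed algorithm would do so in time

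$$O(w^{k+\gamma_1-\gamma}+w^{\gamma_1})=O(w^{k-5})=O\bigl(2^{\nu(k-5)/(k-4)}\bigr).$$

The exponent does not depend on the clause length, contrary to the hypothesis. ∎

**9. Discussion.** Bellman's theorem assumes positive transition matrices, which a process of ages cannot have. He remarks that the essential point is that the system be interlinked. Our bounds for $r$ persist under a strong condition of this kind.

Replace every $p_i(n)$ by $\operatorname{Max}(p_i(n),\eta)$. The machine remains monotone, and under every decision each state leads to $\mathbf 0$ with probability at least $\eta^k$. The right side of (1.1) changes by at most $k\eta(2B+k)$, and the recurrence does not amplify errors, so $r$ changes by no more than this. With $\eta=M^{-5}$, the proofs of Theorem 1a and Theorem 2 are unaffected.

The construction takes polynomial time even when $k$ varies. Taking $j=\lfloor\sqrt{|z|}\rfloor$ in §7 and padding $z$, we see that comparing $r$ with a given rational is EXPTIME-hard for monotone machines. It is EXPTIME-complete, since $M\le2^L$.

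Our machines use costs of very different sizes, and the theorems concern fine accuracy or exact optimality. They do not exclude rapid approximation to within a fixed percentage, and they say nothing about small $k$. We do not know whether the exponent in Theorem 1 can be brought close to $1$ without a hypothesis.

**References**

[1] Bellman, R., *A Markovian decision process*, J. Math. Mech. **6** (1957) pp. 679–684.

[2] Almgren, T., Andréasson, N., Patriksson, M., Strömberg, A.-B., Wojciechowski, A. & Önnheim, M., *The opportunistic replacement problem: theoretical analyses and numerical tests*, Math. Methods Oper. Res. **76** (2012) pp. 289–319.

[3] Cohen-Hillel, T. & Yedidsion, L., *The periodic joint replenishment problem is strongly NP-hard*, Math. Oper. Res. **43** (2018). See also Tuisov, A. & Yedidsion, L., arXiv:2006.05310.

[4] Fotakis, D., Kanellopoulos, S., Mitropoulos, G., Pagourtzis, A., Papadimitriou, C., Pergaminelis, C. & Tolias, T., *Pinwheel scheduling is PSPACE-complete*, arXiv:2611.34869 (2026).

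[5] Papadimitriou, C. H. & Tsitsiklis, J. N., *The complexity of optimal queuing network control*, Math. Oper. Res. **24** (1999) pp. 293–305.

[6] Puterman, M. L., *Markov Decision Processes*, Wiley, 1994.

[7] Impagliazzo, R. & Paturi, R., *On the complexity of k-SAT*, J. Comput. System Sci. **62** (2001) pp. 367–375.

[8] Adachi, A., Iwata, S. & Kasai, T., *Some combinatorial game problems require $\Omega(n^k)$ time*, J. ACM **31** (1984) pp. 361–376.

[9] Goldwasser, S., Kalai, Y. T. & Rothblum, G. N., *Delegating computation: interactive proofs for Muggles*, J. ACM **62** (2015) Article 27.

[10] Hartmanis, J. & Stearns, R. E., *On the computational complexity of algorithms*, Trans. Amer. Math. Soc. **117** (1965) pp. 285–306.

[11] Pătraşcu, M. & Williams, R., *On the possibility of faster SAT algorithms*, Proc. 21st ACM–SIAM Symposium on Discrete Algorithms (2010) pp. 1065–1075.
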